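# Dominated Queries Are Necessary: The Optimal Alignment Error of Preference-Cone Filtering under Linear Bradley–Terry Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Online alignment of *large language models* (LLMs) relies on expensive comparisons, so it is natural to skip pairs whose ordering follows from a user's earlier answers. Zhang et al. (2026) do this with a *preference cone*. Under gap and coverage assumptions, they show that only $O(\log^2T)$ of $T$ queries involve a dominated response. In this paper, we determine the best KL-regularized policy error compatible with such a guarantee. We consider Bradley–Terry users whose reward is linear in $d$ scores, with weights drawn from an explicit smooth prior, and a reference policy with nondegenerate score covariance. For fixed $d$ and exact scores, every learner with at most $R$ dominated queries has error $\Omega(1/T+1/(R+1))$. An $O(\log^2T)$ guarantee therefore forces $\exp(\Omega(\varepsilon^{-1/2}))$ queries to reach error $\varepsilon$, while random pairs need $O(1/\varepsilon)$. Replacing the cone by a posterior credible cone improves the rate only to $1/T+1/(R+\log T)$. Both rates are attained if the response generator can realize any score difference in the unit ball. In that case, for the credible cone with $R=0$, we also find the exact asymptotic constant.

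## 1 Introduction

Preference alignment trains an LLM to maximize a user's reward while staying close to a reference policy (Rafailov et al., 2023). In its online form, the learner decides which responses the user compares. Each comparison is costly, so this decision matters.

Existing guarantees are of two kinds. The first bounds the *error of the final policy*. With sufficient coverage, $O(1/\varepsilon)$ comparisons bring the KL-regularized value within $\varepsilon$ of its optimum (Zhao et al., 2024). The second bounds the number of *wasted queries*. The MPG-DPO method of Zhang et al. (2026) builds a cone from past comparisons and filters out dominated responses. Under their assumptions, all but $O(\log^2T)$ queries compare two undominated responses.

Zhang et al. note that their guarantee gives no label complexity for reaching a target policy value. The natural improvement would be to supply one. We therefore ask: *How accurate can a policy be if almost none of its training comparisons are dominated?*

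The difficulty is that domination is judged by a cone built from noisy labels. This cone may disagree with the user, so an undominated pair can have a large true reward margin. The learner can also steer the cone through its queries. A lower bound must therefore deal with an uninformative direction that depends on the data.

In this paper, we answer the question for linear Bradley–Terry users with a smooth prior (Assumption 1). We study the *generated cone* of Zhang et al. and a *credible cone*, which treats an ordering as settled when its posterior mean margin exceeds $z$ standard deviations. For exact scores and a fixed number $d$ of sub-objectives, the results are as follows.

| Dominated queries allowed | Optimal policy error |
|---|---|
| Any number | $\Theta(1/T)$ |
| At most $R$, generated cone | $\Theta\big(1/T+1/(R+1)\big)$ |
| At most $R$, credible cone | $\Theta\big(1/T+1/(R+\log T)\big)$ |
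| None, credible cone | $\dfrac{(1+o(1))\,\mathcal V}{2\beta(d-1)(1+z^2)\log T}$ |

Here $\beta$ is the KL coefficient and $\mathcal V$ is the average reward variance under the optimal policy. The lower bounds hold for every response generator, selection rule and training procedure. The upper bounds use a generator that can realize any score difference in the unit ball.

The two cones fail for different reasons. Label noise makes the generated cone collapse, leaving a direction in which undominated queries collect only bounded information. Under the credible cone, undominated pairs become near-ties, which reveal little about the *strength* of the user's preferences. The optimal regularized policy depends on that strength.

## 2 Preliminaries

This section specifies the user model and recalls the preference cone.

### 2.1 Online Preference Alignment

A response $y$ to a prompt $q\sim\rho$ has a bounded score vector $\mu(q,y)\in\mathbb R^d$, where $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. Scores are scaled so that $|\mu(q,y)-\mu(q,y')|\le1$. A user with weights $w$ values a policy $\pi$ at
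$$J_w(\pi)=\mathbb E_{q\sim\rho,\,y\sim\pi(\cdot|q)}\Big[w^\top\mu(q,y)-\beta\log\frac{\pi(y|q)}{\pi_{\rm ref}(y|q)}\Big],\qquad\beta>0.$$
The maximizer is $\pi_w\propto\pi_{\rm ref}\exp(w^\top\mu/\beta)$. We write $F(w)=J_w(\pi_w)$.

Zhang et al. do not fix a label distribution. We use the Bradley–Terry model, on which DPO is based.

**Assumption 1 (Linear Bradley–Terry users).**

1. A pair with score difference $x=\mu(q,y)-\mu(q,y')$ receives the label $o\in\{\pm1\}$ with probability $\sigma(o\,w^\top x)$, where $\sigma(u)=1/(1+e^{-u})$. Each label uses fresh randomness.
2. The weights $w$ have prior density $p_0(w)\propto(1-|w-w_0|^2/r^2)_+^{d+2}$, where $r>0$ and $|w_0|+r\le1$.
3. The matrix $M=\mathbb E_q\operatorname{Cov}_{y\sim\pi_{\rm ref}(\cdot|q)}[\mu(q,y)]$ is positive definite.

The prior can be placed on any ball inside $\mathbb B$, including a small one on which all weights are positive.

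### 2.2 Preference Cone

We describe the preference cone through its dual $K_t$, the cone spanned by the rows of the preference matrix. A vector $x$ *splits* $K$ if $v^\top x>0>v'^\top x$ for some $v,v'\in K$.

**Definition 1 (Generated cone).** Let $K_0$ be a closed convex cone with nonempty interior. After a query with difference $x_t$ and label $o_t$, set
$$K_t=K_{t-1}\cap\{v:o_tv^\top x_t\ge0\}.\tag{1}$$
The update may be skipped if $x_t$ does not split $K_{t-1}$, and it is skipped if it would give $K_t=\{0\}$. The query is *dominated* if $x_t$ neither splits $K_{t-1}$ nor is orthogonal to it.

Thus a query is dominated exactly when one of its responses strictly dominates the other. The definition covers the full cone of Zhang et al., with their safeguard against a trivial dual and any screening threshold. Indeed, when $x_t$ splits $K_{t-1}$, some row agrees with the label, so their screening retains the direction. It does not cover their heuristic cap on the number of rows.

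## 3 Our Approach

This section formulates the constrained learning problem, introduces the second cone and a selection rule, and states our results.

### 3.1 Problem Formulation

**Learning protocol.** The learner knows $\mu$, $\rho$, $\pi_{\rm ref}$ and $p_0$, but not $w$. Let $\mathcal F_t$ be generated by the first $t$ labels and a random seed independent of $w$. The seed carries all randomness in prompts, response generation and selection. At round $t$:

1. The learner selects a pair whose score difference $x_t\in\mathbb B$ is $\mathcal F_{t-1}$-measurable.
2. It observes $o_t$, and the cone is updated.

After $T$ rounds, including any warm-up comparisons, it outputs an $\mathcal F_T$-measurable policy $\widehat\pi$.

**Performance measures.** Let $R_T$ be the number of dominated queries, and let
$$\operatorname{Err}(T)=\mathbb E\big[F(w)-J_w(\widehat\pi)\big].$$
All probabilities and expectations include $w\sim p_0$. A dominated query contains a response that is not Pareto-optimal in its pool. Hence $R_T$ is at most the round-level regret of Zhang et al.

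**Rich generators.** We call the generator *rich* if it can supply a pair with any prescribed difference in $\mathbb B$. Our matching upper bounds assume this. For example, the responses may be the points of the ball inscribed in $[0,1]^d$, with $\mu(q,y)=y$ and uniform $\pi_{\rm ref}$. In this example $M$ is a multiple of the identity.

### 3.2 Preference Cone Construction

Update (1) never forgets a wrong label. To separate that defect from the principle of skipping settled comparisons, we also study a cone built from the posterior. Let $m_t$ and $\Sigma_t$ be the mean and covariance of $w$ given $\mathcal F_t$.

**Definition 2 (Credible cone).** Fix $z>0$. The credible cone is $\{x:m_t^\top x>z\sqrt{x^\top\Sigma_tx}\}$. Query $t$ is *dominated* if
$$|m_{t-1}^\top x_t|>z\sqrt{x_t^\top\Sigma_{t-1}x_t}.$$

Equivalently, all weights in the posterior ellipsoid of radius $z$ strictly agree on the ordering.

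### 3.3 Response Pair Selection

Let $A_t=\sum_{j\le t}x_jx_j^\top$, with eigenvalues $\lambda_1(t)\le\dots\le\lambda_d(t)$. Our rule works in the plane of the two least explored directions. It spends its dominated queries only at the end.

> **Algorithm 1** (rich generator, budget $R$). Put $R'=\min\{R,\lfloor T/2\rfloor\}$ and $n=T-R'$.
>
> 1. For $t\le n$, let $e_1,e_2$ be orthonormal eigenvectors of $A_{t-1}$ for its two smallest eigenvalues. Query a unit vector $x_t\in\operatorname{span}(e_1,e_2)$, chosen as follows.
>    - *Generated cone:* take $x_t$ orthogonal to an interior point of $K_{t-1}$.
>    - *Credible cone:* maximize $e_1^\top x_t$ over the undominated choices.
> 2. In the last $R'$ rounds, query a fixed unit eigenvector of $A_n$ for $\lambda_1(n)$.
> 3. Output $\pi_{m_T}$.

Step 1 is well defined and makes no dominated query. For the generated cone, a hyperplane through an interior point splits the cone and leaves a nonempty interior on each side. For the credible cone, the feasible set is compact and contains a unit vector orthogonal to $m_{t-1}$. Hence $R_T\le R$. Ties are broken by a fixed measurable rule.

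### 3.4 Theoretical Analysis

Throughout this part, Assumption 1 holds, and $T\ge1$ and $R\ge0$ are integers. Scores are exact except in Proposition 1. All proofs are in Appendix A.

**Theorem 1 (Generated cone).** *Let*
$$\Psi_1=\frac{d^2}{d^2+T}+\frac1{R+d}.$$
*There are $c,C>0$, depending only on $r$ and $\beta$, such that:*

*(a) Every learner with $\mathbb ER_T\le R$ has $\operatorname{Err}(T)\ge c\,\lambda_{\min}(M)\Psi_1$.*

*(b) With a rich generator, Algorithm 1 has $\operatorname{Err}(T)\le C\,\lambda_{\max}(M)\Psi_1$.*

**Remark 1.** With no dominated queries, the error stays bounded away from zero for all $T$. For fixed parameters, the rate $1/T$ requires a constant fraction of dominated queries. With a rich generator, a fraction $1/d^2$ suffices. When $M$ is well conditioned, the two bounds also match in $d$.

The next result includes the noisy-score setting, in which the bound of Zhang et al. is $O(\log^2T)$.

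**Proposition 1 (Cost of avoiding dominated queries).** *Suppose the generated cone is updated with $x_t+\zeta_t$ in place of $x_t$. Here $\zeta_t\sim N(0,\sigma_0^2I)$ is fresh independent noise observed after selection, and $\sigma_0\ge0$. Labels and domination are still determined by $x_t$. If $\mathbb P(R_T\le R)\ge1-\delta$ for some $\delta<1$, then*
$$\operatorname{Err}(T)\ge\frac{c}{R+1},$$
*where $c>0$ does not depend on $T$, $R$ or the learner. In contrast, drawing each prompt from $\rho$, sampling both responses independently from $\pi_{\rm ref}$, and returning $\pi_{m_T}$ gives $\operatorname{Err}(T)=O(1/T)$.*

Suppose, in this model, that the conclusion of Proposition 1 of Zhang et al. holds with constants uniform over users. Then $\operatorname{Err}(T)=\Omega(1/\log^2T)$, and error $\varepsilon$ needs $\exp(\Omega(\varepsilon^{-1/2}))$ queries. No change to the policy update can avoid this while the guarantee is kept.

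The credible cone removes the error floor, but gains only a logarithm.

**Theorem 2 (Credible cone).** *For the credible cone, both parts of Theorem 1 hold with $\Psi_1$ replaced by*
$$\Psi_2=\frac{d^2}{d^2+T}+\frac1{R+d\log(2+T/d^2)},$$
*and with constants depending only on $r$, $\beta$ and $z$.*

Without dominated queries, we can identify the constant. Define
$$\mathcal V=\mathbb E_{w,q}\operatorname{Var}_{y\sim\pi_w(\cdot|q)}\big[w^\top\mu(q,y)\big].$$

**Theorem 3 (Exact constant).** *Use the credible cone and fix all parameters other than $T$. Every sequence of learners with $R_T=0$ almost surely satisfies*
$$\liminf_{T\to\infty}\ \operatorname{Err}(T)\log T\ \ge\ \frac{\mathcal V}{2\beta(d-1)(1+z^2)}.$$
*For Algorithm 1 with $R=0$ and a rich generator, $\operatorname{Err}(T)\log T$ converges to this constant.*

**Remark 2.** The proof shows that $T$ undominated queries carry at most $(d-1)(1+z^2)\log T$ units of Fisher information about $\log|w|$, to first order in probability. Each of the other $d-1$ directions contributes $\log T$ through the learner's error in locating a tie. It contributes a further $z^2\log T$ if the learner queries at the edge of the filter.

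## 4 Related Work

This section compares our results with earlier work and credits the tools we use.

**Online preference alignment.** Zhao et al. (2024) establish $1/\varepsilon$ sample complexity for KL-regularized alignment with no restriction on dominated queries. Han et al. (2026) and Zhao and Jun (2026) study which pairs to label. Ma et al. (2026) bound dominated selections for a fixed cone, and Zhang et al. (2026) do so for a learned one. We are not aware of an earlier result relating this count to policy error.

**Adaptive conjoint analysis.** Toubia et al. (2004) choose questions that cut a polyhedron of consistent weights near its center, as Algorithm 1 does for the generated cone. Such methods are known to propagate response errors (Toubia et al., 2007), and Sauré and Vielma (2019) replace the polyhedron by a credible ellipsoid. Hauser and Toubia (2005) show that metric utility-balanced questions cause bias and inefficiency. These works study particular methods, whereas our lower bounds cover all learners.

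**Control versus estimation.** The closest precedent for Theorem 3 is due to Lai and Robbins (1979, 1981). In efficient one-dimensional Robbins–Monro schemes, they find that information about the slope grows logarithmically. Theorem 3 gives the optimal constant over all designs that respect the filter, in every dimension $d\ge2$. Conflicts between regret and estimation also arise in pricing (Keskin and Zeevi, 2014) and bandit experiments (Simchi-Levi and Wang, 2023). There, regret is measured against the true parameter, rather than a learned and possibly wrong cone.

**Proof techniques.** Lemma 2 uses a posterior form of the van Trees argument (Gill and Levit, 1995). Lemma 3 adapts the Steiner potential of Liu et al. (2021). Their learner chooses balanced cuts, while here label noise forces progress for arbitrary cuts. Lemma 6 uses the elliptical potential (Abbasi-Yadkori et al., 2011) and a likelihood expansion in the spirit of Clarke and Barron (1990).

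## 5 Conclusion

We determined the trade-off between dominated queries and KL-regularized policy error for two preference cones, under Assumption 1 and with a rich generator. The lower bounds need no condition on the generator. For fixed parameters, they show that a vanishing fraction of dominated queries is incompatible with the rate $1/T$. Our results concern the regularized value at a fixed $\beta$. They do not assert slow convergence of rankings or win rates, and they do not contradict empirical gains at moderate budgets.

## Appendix A. Proofs

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. In the noisy-score setting, $\mathcal F_t$ also contains $\zeta_1,\dots,\zeta_t$. In both settings the posterior density is
$$p_t(w)\propto p_0(w)\prod_{j\le t}\sigma(o_jw^\top x_j),$$
which is log-concave. Put $H_t(w)=-\nabla^2\log p_t(w)$.

We use three published facts. The first is due to Brascamp and Lieb (1976). The other two can be found in Lovász and Vempala (2007).

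- **(F1)** A density $e^{-U}$ on an open convex set, with $U\in C^2$ and $\nabla^2U\succ0$, has covariance at most $\mathbb E[(\nabla^2U)^{-1}]$.
- **(F2)** A log-concave random vector $X$ satisfies $\mathbb E|X|^k\le C_k(\mathbb E|X|^2)^{k/2}$ for $k=3,4$.
- **(F3)** A log-concave density on $\mathbb R^d$ with identity covariance is bounded by a constant depending only on $d$.

Unless stated otherwise, $c$ and $C$ depend only on $r$, $\beta$ and, for the credible cone, $z$.

### A.1 Technical Lemmas

The first two lemmas reduce the policy error to the spectrum of $A_T$.

**Lemma 1 (Policy error).** *Let $\Delta_T=\mathbb E_TF(w)-F(m_T)$. Then $\operatorname{Err}(T)\ge\mathbb E\Delta_T$, with equality for $\widehat\pi=\pi_{m_T}$. Moreover,*
$$c\,\lambda_{\min}(M)\operatorname{tr}\Sigma_T\le\Delta_T\le C\,\lambda_{\max}(M)\operatorname{tr}\Sigma_T,\tag{2}$$
$$\Delta_T=\tfrac12\operatorname{tr}\big(\nabla^2F(m_T)\Sigma_T\big)+O\big((\operatorname{tr}\Sigma_T)^{3/2}\big).\tag{3}$$

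**Proof of Lemma 1.** Since $J_w(\pi)$ is affine in $w$, we have $\mathbb E_TJ_w(\widehat\pi)=J_{m_T}(\widehat\pi)\le F(m_T)$, with equality for $\pi_{m_T}$.

Next, $F(w)=\beta\,\mathbb E_q\log\mathbb E_{\pi_{\rm ref}}e^{w^\top\mu/\beta}$, so
$$\nabla^2F(w)=\beta^{-1}\mathbb E_q\operatorname{Cov}_{\pi_w}[\mu].\tag{4}$$
For $w\in\mathbb B$, the ratio $\pi_w/\pi_{\rm ref}$ lies in $[e^{-1/\beta},e^{1/\beta}]$. A variance is a minimum of second moments over centerings, so
$$e^{-1/\beta}M\preceq\beta\nabla^2F(w)\preceq e^{1/\beta}M.$$
Taylor expansion at $m_T$ gives (2). The third derivatives of $F$ are $\beta^{-2}$ times averaged third central moments of $\mu$, and are therefore bounded. With (F2), this gives (3). ∎

**Lemma 2 (Posterior covariance).** *There is a function $G(w)\ge d$ with $\mathbb EG(w)\le Cd$ such that the martingale $G_t=\mathbb E_tG(w)$ satisfies*
$$4(A_t+G_tI)^{-1}\preceq\Sigma_t\preceq\mathbb E_t[H_t(w)^{-1}],\qquad H_t(w)^{-1}\preceq6(A_t+dI)^{-1}.\tag{5}$$
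*In particular, every learner satisfies*
$$\operatorname{tr}\Sigma_T\ge\frac4{\lambda_1(T)+G_T},\qquad\mathbb E\operatorname{tr}\Sigma_T\ge\frac{c\,d^2}{d^2+T}.\tag{6}$$

**Proof of Lemma 2.** Let $h=1-|w-w_0|^2/r^2$ and $k=d+2$. Then
$$H_t(w)=\frac{2k}{r^2h}I+\frac{4k}{r^4h^2}(w-w_0)(w-w_0)^\top+\sum_{j\le t}\sigma'(w^\top x_j)x_jx_j^\top.$$
Put $G=24k/(r^2h^2)$. Since $1/6\le\sigma'\le1/4$ on $[-1,1]$,
$$(A_t+dI)/6\preceq H_t(w)\preceq(A_t+G(w)I)/4.$$
Under the prior, $h\sim\operatorname{Beta}(k+1,d/2)$. Hence
$$\mathbb Eh^{-2}=\frac{(k+d/2)(k+d/2-1)}{k(k-1)}\le3,$$
and $\mathbb EG\le Cd$. The upper bounds in (5) now follow, using (F1).

For the lower bound, let $S=-\nabla\log p_t(w)$. The density vanishes to order $k\ge4$ at the boundary of its support. Integration by parts therefore gives
$$\mathbb E_t[(w-m_t)S^\top]=I,\qquad\mathbb E_t[SS^\top]=\mathbb E_tH_t(w).$$
The matrix Cauchy–Schwarz inequality yields $\Sigma_t\succeq(\mathbb E_tH_t(w))^{-1}$, which proves (5).

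The first part of (6) is immediate. For the second, $\operatorname{tr}A_T\le T$ gives $\operatorname{tr}\Sigma_T\ge4d^2/(T+dG_T)$, and we apply Jensen's inequality. ∎

The next two lemmas concern the generated cone. Let $g_t$ be the vector used in its update, either $x_t$ or $x_t+\zeta_t$. Define
$$\omega_t=\max_{v\in K_{t-1}\cap\mathbb B}\frac{|v^\top g_t|}{|g_t|}$$
if $g_t$ splits $K_{t-1}$, and $\omega_t=0$ otherwise.

**Lemma 3 (Collapse of the generated cone).** *Every learner satisfies $\mathbb E\sum_{t\le T}\omega_t\le14d(1+\log(5d))$.*

**Proof of Lemma 3.** Fix $a\in(0,1]$. Put $\eta=a/(4d)$ and $P_t=(K_t\cap\mathbb B)+\eta\mathbb B$. These convex bodies are nested, and $\eta\mathbb B\subseteq P_t\subseteq(1+\eta)\mathbb B$. Call round $t$ a *drop* if $\operatorname{vol}P_t\le\frac34\operatorname{vol}P_{t-1}$. There are at most $d\log(1+1/\eta)/\log(4/3)$ drops.

Suppose $\omega_t\ge a$, and let $g=g_t/|g_t|$. The body $P_{t-1}$ has width at least $a$ along $g$. It contains the two cones joining any section orthogonal to $g$ to its two extreme points along $g$. Every such section thus has area at most $d\operatorname{vol}(P_{t-1})/a$. Consequently, the slab $\{|v^\top g|\le\eta\}$ contains at most half of the volume of $P_{t-1}$.

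The two possible bodies $P_t$ lie in $P_{t-1}\cap\{v^\top g\ge-\eta\}$ and $P_{t-1}\cap\{v^\top g\le\eta\}$. Their volumes sum to at most $\frac32\operatorname{vol}P_{t-1}$, so at least one label causes a drop. Given the past and $g_t$, each label has probability at least $\sigma(-1)>1/4$. Therefore
$$\mathbb E\,\#\{t:\omega_t\ge a\}\le\frac{4d\log(1+4d/a)}{\log(4/3)}\le14d\log(5d/a).$$
Integrating over $a\in(0,1]$ completes the proof. ∎

**Lemma 4 (An unexplored direction).** *For the generated cone, $\lambda_1(T)\le R_T+\Gamma$ for a random variable $\Gamma\ge0$. With exact scores, $\mathbb E\Gamma\le C\sqrt{d\log d}$. With Gaussian score noise, $\mathbb E\Gamma\le C(1+\sigma_0)^2d^{3/2}\log d$.*

**Proof of Lemma 4.** Choose a unit vector $v_*\in K_T$, and let $\mathcal S$ be the set of rounds in which $x_t$ splits $K_{t-1}$. Since $v_*$ belongs to every $K_t$, an undominated round outside $\mathcal S$ has $v_*^\top x_t=0$. Thus
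$$\lambda_1(T)\le v_*^\top A_Tv_*\le R_T+\Gamma,\qquad\Gamma=\sum_{t\in\mathcal S}(v_*^\top x_t)^2.$$

*Exact scores.* Let $\tau_t=\mathbb E[o_t\mid\mathcal F_{t-1},w]=\tanh(w^\top x_t/2)$, so that $|\tau_t|\le1/2$. For $t\in\mathcal S$, update (1) gives $o_tv_*^\top x_t=|v_*^\top x_t|\le\omega_t$. Hence $|v_*^\top x_t|\le2(o_t-\tau_t)v_*^\top x_t$, and
$$\Gamma\le2v_*^\top\sum_t\omega_t(o_t-\tau_t)x_t\le2\Big|\sum_t\omega_t(o_t-\tau_t)x_t\Big|.$$
The last sum no longer involves $v_*$. Given $w$, it is a martingale, and its expected squared norm is at most $\mathbb E\sum_t\omega_t^2\le\mathbb E\sum_t\omega_t$. Lemma 3 gives the bound.

*Noisy scores.* Let $t\in\mathcal S$ and $a_t=\max_{v\in K_{t-1}\cap\mathbb B}|v^\top x_t|$. By symmetry of the noise, we may assume there are unit vectors $v,v'\in K_{t-1}$ with $v^\top x_t=a_t$ and $v'^\top x_t<0$. Given $\mathcal F_{t-1}$, the variables
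$$Y=(v+v')^\top\zeta_t/2,\qquad Z=(v-v')^\top\zeta_t/2$$
are independent centered Gaussians with variances at most $\sigma_0^2$. The event $\mathcal E=\{-a_t/2\le Y\le0,\ Z\ge0\}$ has probability at least $ca_t/(1+\sigma_0)$.

On $\mathcal E$ we have $v^\top g_t\ge a_t/2$ and $v'^\top g_t<0$, so $\omega_t\ge a_t/(2+2|\zeta_t|)$. Conditioning on $\mathcal E$ does not increase $\mathbb E|\zeta_t|^2=d\sigma_0^2$. Jensen's inequality then gives
$$\mathbb E_{t-1}\omega_t\ge\frac{c\,a_t^2}{(1+\sigma_0)^2\sqrt d}.$$
Since $\Gamma\le\sum_{t\in\mathcal S}a_t^2$, Lemma 3 completes the proof. ∎

**Lemma 5 (Exploration by Algorithm 1).** *For either cone, Algorithm 1 satisfies $(t/d-1)/2\le\lambda_2(t)\le2t/d$ for $t\le n$, and*
$$\operatorname{tr}\Sigma_T\le\frac6{d+\lambda_1(n)+R'}+\frac{24d^2}{d^2+T}.\tag{7}$$
*For the credible cone, it also satisfies*
$$\frac1{d+\lambda_1(n)}\le\frac{C\,\overline G_n}{d^2b_n},\qquad\text{where}\quad b_n=\sum_{t\le n}\frac1{t+d^2},\quad\overline G_n=\frac1{b_n}\sum_{t\le n}\frac{G_{t-1}}{t+d^2}.\tag{8}$$

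**Proof of Lemma 5.** We have $(d-1)\lambda_2(t)\le\operatorname{tr}A_t=t$, which gives the upper bound on $\lambda_2(t)$. Round $j\le t$ increases $\operatorname{tr}A^2$ by $2x_j^\top A_{j-1}x_j+1\le2\lambda_2(t)+1$. Hence $t^2/d\le\operatorname{tr}A_t^2\le t(2\lambda_2(t)+1)$, which gives the lower bound. Step 2 adds $R'$ to the eigenvalue $\lambda_1(n)$ and leaves the others unchanged. Since $n\ge T/2$, inequality (7) follows from (5).

Now consider round $t\le n$ with the credible cone. Choose a unit vector $x^0\in\operatorname{span}(e_1,e_2)$ orthogonal to $m_{t-1}$, and put
$$a=\min\Big\{1,\ \frac{2z}{\sqrt{\lambda_2(t-1)+G_{t-1}}}\Big\}.$$
A unit vector $x$ in this plane within angle $a$ of $\pm x^0$ has $|m_{t-1}^\top x|\le a$. By (5), it is undominated. Rotating $\pm x^0$ toward $e_1$ shows that $\alpha=e_1^\top x_t\ge\sin a\ge a/2$. Since $G_{t-1}\ge d$ and $\lambda_2(t-1)\le2t/d$,
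$$\frac{\alpha^2}2\ \ge\ \kappa_t:=\frac{\min\{1,z^2\}}8\cdot\frac{d^2}{(t+d^2)G_{t-1}},\qquad\kappa_t\le\frac1{2d}.$$

We show by induction that $\lambda_1(t)\ge\sum_{j\le t}\kappa_j-2$. Let $g=\lambda_2(t-1)-\lambda_1(t-1)$.

- If $g<1$, then $\lambda_1(t)\ge\lambda_2(t-1)-1\ge t/(2d)-2$, which suffices.
- If $g\ge1$, consider $\operatorname{diag}(0,g)+x_tx_t^\top-\frac{\alpha^2}2I$ in the basis $e_1,e_2$. Its diagonal is nonnegative, and its determinant is $\frac{\alpha^2}2(g-1+\frac{\alpha^2}2)\ge0$. Thus $\lambda_1(t)\ge\lambda_1(t-1)+\alpha^2/2$.

It follows that $d+\lambda_1(n)\ge\sum_{t\le n}\kappa_t\ge c\,d^2b_n/\overline G_n$, where the last step is Jensen's inequality. ∎

The final lemma measures the information available under the credible cone. Define
$$u_t=w^\top x_t,\qquad\bar u_t=m_{t-1}^\top x_t,\qquad s_t^2=x_t^\top\Sigma_{t-1}x_t,$$
$$Q_T=\sum_{t\le T}u_t^2=w^\top A_Tw,\qquad D_T=\log\det(I+A_T),\qquad L=\log T.$$
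We write $X=O_1(a)$ if $\mathbb E|X|\le C'a$. Here $C'$ may depend on the fixed parameters, including $d$, but not on $T$ or the learner.

**Lemma 6 (Information under the credible cone).**

*(a) Every learner satisfies $\mathbb EQ_T\le\mathbb ER_T+12(1+z^2)d\log(1+T/d^2)$.*

*(b) If $R_T=0$ almost surely and $T\ge3$, then $\sum_tu_t^4=O_1(1)$, and*
$$Q_T=\sum_t\bar u_t^2+4D_T+O_1(\sqrt L),\qquad\sum_ts_t^2=4D_T+O_1(\sqrt L).\tag{9}$$

**Proof of Lemma 6.** Let $V_t=dI+A_t$ and $\ell_t=x_t^\top V_{t-1}^{-1}x_t\le1$. By (5), $s_t^2\le6\ell_t$. Also
$$\sum_t\ell_t\le2\sum_t\log(1+\ell_t)=2\log\det(I+A_T/d)\le2d\log(1+T/d^2).$$
An undominated round has $\mathbb E_{t-1}u_t^2=\bar u_t^2+s_t^2\le(1+z^2)s_t^2$. Every round has $u_t^2\le1$. This proves (a).

We prove (b) in four steps.

*Higher moments.* By (F2), $\mathbb E_{t-1}u_t^4\le C\ell_t^2$. The Sherman–Morrison formula gives
$$\operatorname{tr}V_{t-1}^{-1}-\operatorname{tr}V_t^{-1}=\frac{|V_{t-1}^{-1}x_t|^2}{1+\ell_t}\ge\frac{\ell_t^2}2.$$
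Hence $\sum_t\ell_t^2\le2$ and $\sum_tu_t^4=O_1(1)$. Part (a) and Cauchy–Schwarz then give $\sum_t|u_t|^3=O_1(\sqrt L)$.

*The density ratio through the covariance.* Let $\Lambda=\log(p_T(w)/p_0(w))$, evaluated at the true $w$. The quantity $f=p_T(w)\sqrt{\det\Sigma_T}$ is the standardized posterior density, evaluated at a sample from that density. By (F3), $\log f$ is bounded above. Since the Gaussian maximizes entropy for a given covariance, $\mathbb E\log f\ge-\frac d2\log(2\pi e)$. Hence $\log f=O_1(1)$, and likewise $\log p_0(w)=O_1(1)$. By (5), $\log\det\Sigma_T^{-1}=D_T+O(1+\log G_T)$. Therefore
$$\Lambda=D_T/2+O_1(1).\tag{10}$$

*The density ratio through the labels.* Put $\tau_t=\tanh(u_t/2)$ and $\bar\tau_t=\mathbb E_{t-1}\tau_t=\mathbb E_{t-1}o_t$. Bayes' rule gives
$$\Lambda=\sum_t\big[\log(1+o_t\tau_t)-\log(1+o_t\bar\tau_t)\big].$$
For $|\tau|\le1/2$ and $o=\pm1$,
$$\log(1+o\tau)=(o-\tau)\tau+\tau^2/2+O(|\tau|^3).$$
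The sum $\sum_t(o_t-\tau_t)\tau_t$ is a martingale given $w$, and $\sum_t(o_t-\bar\tau_t)\bar\tau_t$ is an $(\mathcal F_t)$-martingale. By (a), both have second moment $O(L)$. Moreover,
$$\tau_t^2=u_t^2/4+O(|u_t|^3),\qquad\bar\tau_t^2=\bar u_t^2/4+O(\mathbb E_{t-1}|u_t|^3),\qquad|\bar\tau_t|^3\le\mathbb E_{t-1}|u_t|^3.$$
Thus $8\Lambda=Q_T-\sum_t\bar u_t^2+O_1(\sqrt L)$. Comparison with (10) gives the first identity in (9).

*The sum of variances.* Taking expectations in that identity gives $\mathbb E\sum_ts_t^2=4\mathbb ED_T+O(\sqrt L)$. Let $G^*=\max_{0\le t\le T}G_t$. By (5) and the inequality $a\ge\log(1+a)$, on every sample path,
$$\sum_ts_t^2\ge4\sum_tx_t^\top(A_{t-1}+G^*I)^{-1}x_t\ge4\log\det(I+A_T/G^*)\ge4D_T-4d\log G^*.$$
Doob's maximal inequality gives $\mathbb E\log G^*=O(1)$. So $\sum_ts_t^2-4D_T+4d\log G^*$ is nonnegative and has mean $O(\sqrt L)$. This proves the second identity. ∎

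### A.2 Proof of Theorem 1

By Lemma 1, it suffices to bound $\mathbb E\operatorname{tr}\Sigma_T$.

For (a), inequality (6), Lemma 4 and Jensen's inequality give
$$\mathbb E\operatorname{tr}\Sigma_T\ge\frac4{\mathbb E[R_T+\Gamma+G_T]}\ge\frac c{R+d}.$$
Averaging this with the second bound in (6) gives $c\Psi_1$.

For (b), apply (7). If $R'=R$, its first term is at most $6/(R+d)$. Otherwise $R'=\lfloor T/2\rfloor$, and that term is at most $Cd^2/(d^2+T)$. ∎

### A.3 Proof of Proposition 1

By Lemmas 2 and 4, $\mathbb E[\Gamma+G_T]\le C_0$, where $C_0$ does not depend on $T$ or the learner. By Markov's inequality, the events $R_T\le R$ and $\Gamma+G_T\le2C_0/(1-\delta)$ hold together with probability at least $(1-\delta)/2$. On their intersection, (6) and Lemma 4 give
$$\operatorname{tr}\Sigma_T\ge\frac4{R+2C_0/(1-\delta)}.$$
Lemma 1 proves the lower bound.

For random pairs, the $x_t$ are independent with $\mathbb Ex_tx_t^\top=2M$. Hence $\mathbb E\|A_T-2TM\|_F^2\le T$, and Chebyshev's inequality gives $\mathbb P(\lambda_1(T)<T\lambda_{\min}(M))=O(1/T)$. Since $\operatorname{tr}\Sigma_T\le6d/(d+\lambda_1(T))$, Lemma 1 gives $\operatorname{Err}(T)=O(1/T)$. ∎

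### A.4 Proof of Theorem 2

For the lower bound, note that $\lambda_1(T)|w|^2\le Q_T$ and $|w|\le1$. By (6) and Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}\Sigma_T\ge\mathbb E\frac{4|w|^2}{Q_T+G_T}\ge\frac{4(\mathbb E|w|)^2}{\mathbb E[Q_T+G_T]}.$$
The numerator is bounded below, because
$$\mathbb E|w|\ge\mathbb E|w|^2\ge\mathbb E|w-w_0|^2=\frac{r^2d}{3d+6}\ge\frac{r^2}6.$$
By Lemma 6(a), the denominator is at most $R+Cd\log(2+T/d^2)$. Combining this with the second bound in (6) and Lemma 1 proves the lower bound.

For the upper bound, (8) and $\mathbb E\overline G_n\le Cd$ give
$$\mathbb E\frac1{d+\lambda_1(n)+R'}\le\min\Big\{\frac1{d+R'},\frac C{d\,b_n}\Big\}\le\frac C{R'+d(1+b_n)}.$$
Since $n\ge T/2$, we have $1+b_n\ge c\log(2+T/d^2)$. Now apply (7) and Lemma 1. The case $R'<R$ is handled as in Section A.2. ∎

### A.5 Proof of Theorem 3

In this part, constants may depend on all fixed parameters. The symbols $O_P$ and $o_P$ refer to $T\to\infty$. Put
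$$\gamma=4(d-1)(1+z^2),\qquad\varphi(w)=w^\top\nabla^2F(w)w.$$
By (4), the claimed constant equals $2\,\mathbb E\varphi(w)/\gamma$. For any learner with $R_T=0$, Lemma 6(a) gives
$$\lambda_1(T)\le Q_T/|w|^2=O_P(L).\tag{11}$$

**Lower bound.** By (11), $D_T\le(d-1)L+o_P(L)$. Since $\bar u_t^2\le z^2s_t^2$ in every round, (9) gives
$$Q_T\le\gamma L+o_P(L).\tag{12}$$
Pass to a subsequence attaining the limit inferior, which we may assume is finite. By Lemma 1, $\mathbb E|w-m_T|^2=\mathbb E\operatorname{tr}\Sigma_T\to0$. The Hessian of $F$ is Lipschitz and uniformly positive definite on $\mathbb B$. Thus (3) becomes
$$\Delta_T=\big(\tfrac12+o_P(1)\big)\operatorname{tr}\big(\nabla^2F(w)\Sigma_T\big).$$
Every positive definite matrix $B$ satisfies $B^{-1}\succeq ww^\top/(w^\top Bw)$. Hence (5) gives $\Sigma_T\succeq4ww^\top/(Q_T+G_T)$. Using (12) and $G_T=O_P(1)$, we obtain
$$L\Delta_T\ge2\varphi(w)/\gamma-o_P(1).$$
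Since $\Delta_T\ge0$ and $\varphi$ is bounded, $\liminf L\,\mathbb E\Delta_T\ge2\,\mathbb E\varphi(w)/\gamma$.

**Upper bound.** With $R=0$, the queries of Algorithm 1 do not depend on $T$. We proceed in four steps.

*Step 1: equality in (12).* If $x_t\ne e_1$, the constraint in Step 1 of the algorithm is active, since otherwise $x_t$ could be rotated toward $e_1$. In such rounds, $\bar u_t^2=z^2s_t^2$.

For each integer $j\ge0$, at most $d$ rounds have both $x_t=e_1$ and $\lambda_1(t-1)\in[j,j+1)$. Indeed, each such round reduces the number of eigenvalues below $j+1$, and this number never increases. By (5) and (11),
$$\sum_{t:\,x_t=e_1}s_t^2\le\sum_{0\le j\le\lambda_1(T)}\frac{6d}{d+j}=o_P(L).$$
Lemma 5 gives $D_T\ge(d-1)L-O(1)$. Together with (9) and (12), this yields
$$Q_T=\gamma L+o_P(L).\tag{13}$$

*Step 2: the inverse design matrix.* Write $w=w_\parallel+w_\perp$, where $w_\parallel$ is the projection onto an eigenvector of $A_T$ for $\lambda_1(T)$. Then
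$$|w_\perp|^2\le Q_T/\lambda_2(T)=O_P(L/T).$$
Let $T'=\lfloor T/L^2\rfloor$. Since $A_{T'}\preceq A_T$ and $A_{T'}\preceq T'I$,
$$\sqrt{Q_T}\ \ge\ |w_\parallel|\sqrt{\lambda_1(T)}\ \ge\ \sqrt{w_\parallel^\top A_{T'}w_\parallel}\ \ge\ \sqrt{Q_{T'}}-\sqrt{T'}\,|w_\perp|.$$
The subtracted term is $o_P(1)$, and $\log T'\sim L$. Applying (13) at $T$ and $T'$ gives $|w_\parallel|^2\lambda_1(T)=\gamma L+o_P(L)$. In particular, $A_T$ is invertible with probability tending to one. Its other eigenvalues are $\Omega(T)$, so
$$LA_T^{-1}=ww^\top/\gamma+o_P(1).\tag{14}$$

*Step 3: the posterior Hessian.* By Lemma 6(b), only $O_P(\sqrt L)$ rounds have $|u_t|>L^{-1/8}$. In the other rounds, $\sigma'(u_t)\ge(1-L^{-1/4})/4$. Since $\lambda_1(T)\ge(\gamma-o_P(1))L$,
$$H_T(w)\succeq\frac{1-L^{-1/4}}4\big(A_T-O_P(\sqrt L)I\big)\succeq\big(\tfrac14-o_P(1)\big)A_T.$$
Theorem 2 and Lemma 1 show that $\mathbb E\operatorname{tr}\Sigma_T\to0$, so $m_T\to w$ in probability. By (14),
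$$L\operatorname{tr}\big(\nabla^2F(m_T)H_T(w)^{-1}\big)\le4\varphi(w)/\gamma+o_P(1).\tag{15}$$

*Step 4: expectations.* By (5) and (8), both $L\operatorname{tr}H_T(w)^{-1}$ and $L\operatorname{tr}\Sigma_T$ are at most $C\overline G_T$. Each $\overline G_T$ is a convex combination of conditional expectations of the integrable variable $G(w)$. This family is therefore uniformly integrable.

We may thus take expectations in (15). Since $\operatorname{tr}\Sigma_T$ is bounded and tends to zero in probability, we also have $\mathbb E[L(\operatorname{tr}\Sigma_T)^{3/2}]\to0$. Finally, (3) and $\Sigma_T\preceq\mathbb E_T[H_T(w)^{-1}]$ give
$$\limsup_{T\to\infty}L\operatorname{Err}(T)\le\frac{2\,\mathbb E\varphi(w)}\gamma=\frac{\mathcal V}{2\beta(d-1)(1+z^2)}.$$
Together with the lower bound, this proves the theorem. ∎
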